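\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}
\newcommand{\NM}{N_{\tt MPC}}
\newcommand{\NR}{N_{\tt RG}}
\newcommand{\eps}{\epsilon}

\title{\LARGE\bf Large Reference Increments for Input-Constrained MPC Are NP-Hard to Find, Even for a Fixed Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input constrained Model Predictive Controller (MPC) can be made to respect state constraints by a reference governor that tests one reference increment per time step. This paper asks how much can be gained by choosing the increments well. For maneuvers that start at rest and move the reference along a segment with steady-state margin $\eps$, a constant increment settles in $O(1/\eps)$ steps. Unless P$=$NP, no polynomial-time rule guarantees a better order, even on maneuvers that can be completed in two steps. Specifically, for every MPC horizon there is one stable plant with box constraints on which it is NP-hard to decide whether the minimum settling time is at most $2$ or at least $1/\eps$. This holds for every sufficiently small fixed $\eps$, with the governor horizon part of the input. The largest admissible increment has the same gap. A second fixed plant has this gap, up to a constant, when $\eps$ is part of the input and the MPC horizon is at least $1+\log_2(1/\eps)$. Its MPC is globally exponentially stable, and its quadratic program has condition number below two.
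\end{abstract}

\section{Introduction}

A reference governor (RG) protects a closed-loop system by moving the applied reference only part of the way toward its target \cite{survey}. The usual choice is the largest admissible increment. For a linear loop with polyhedral constraints this scalar problem has a closed-form solution \cite{fast}. For a nonlinear loop one searches along a line using predictions \cite{bemporad}, or tests a single candidate per time step \cite{irg}.

The RGMPC scheme of Castroviejo-Fernandez, Leung and Kolmanovsky \cite{source} applies the last idea to input constrained MPC (uMPC). A candidate is tested by solving one uMPC problem and extending its solution with a saturated Linear Quadratic Regulator (LQR). The scheme is recursively feasible and its reference converges in finite time. In place of maximizing the increment, \cite{source} uses a back-off rule, observes that other rules can be substituted, and gives no bound relative to the best rule. The plant is linear, each test is cheap and the unknown is a scalar, so one might expect a good line search to be nearly optimal at a modest cost.

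In this paper we show that this expectation fails, and by the largest possible order. Consider maneuvers from rest along a segment of references with steady-state margin $\eps$. Increments of order $\eps$ never saturate an input and are always accepted. They approximate both the largest increment and the minimum settling time within a factor $O(1/\eps)$. We prove that improving the order of either factor is NP-hard for a fixed plant, fixed weights and fixed box constraints. Theorem \ref{thm:short} treats any fixed MPC horizon and any small fixed margin, with the governor horizon part of the input. There the difficulty comes from the saturated LQR extension. Theorem \ref{thm:long} treats small margins, given as part of the input, and MPC horizons that are at least logarithmic in $1/\eps$. There the difficulty comes from the optimal MPC sequence itself, and it remains if the extension is replaced by exact prediction of the uMPC loop.

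The closest earlier results are as follows. Gautam and Nicotra \cite{gautam} note that the admissible set of a saturated loop is nonconvex in general, and they compute inner approximations. Saturated linear systems can simulate Turing machines \cite{ss}, and their stability is undecidable \cite{blondel}. L\"ofberg \cite{lofberg} transfers this undecidability to horizon-one MPC with identity weights, encoding the instance in the plant or in mixed constraints. Li, Liu and You \cite{li} prove that computing the Lipschitz constant of a quadratic program with one parameter is APX-hard. They fold the parameter interval with a rectifier network that is written into the constraints of a program of growing size. These works do not bound the performance of a governor. Here the instance enters only through the reference and the horizons, and the terminal weight must solve the Riccati equation.

We borrow the storage of bit strings in Cantor-type expansions from \cite{ss}, the use of folding as in \cite{li}, and inverse optimal weights as in \cite{zanon}. The shrinking signals of Section \ref{sec:long} play the role of strong discounting in \cite{boldrin}. The key step in that section is a cancellation between opposed one-sided actuators, which lets a long-horizon MPC run a recurrent network without distortion from future costs.

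Section \ref{sec:prelim} recalls the scheme and gives the upper bound. Section \ref{sec:main} proves the lower bounds, and Section \ref{sec:example} gives a small explicit example.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $y[i]$ is coordinate $i$ of $y$, and $e_i$ is the corresponding unit vector. We write $s_+=\max\{s,0\}$, componentwise for vectors, and $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. Rational data are encoded in binary and horizons in unary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Class of systems}
A \emph{design} consists of a stabilizable system $x_{k+1}=Ax_k+Bu_k$ with output $Cx_k$, weights $Q,R\succ0$, and compact convex sets $\mathcal X,\mathcal U$ with the origin in their interiors. Let $\mathcal Z=\mathcal X\times\mathcal U$. The steady state $z_{ss}(v)=(x_{ss}(v),u_{ss}(v))$ with output $v$ is taken to be linear in $v$. Let $P\succ0$ solve the Discrete Algebraic Riccati Equation (DARE), and let $K=-(R+B^\top PB)^{-1}B^\top PA$.

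\subsection{The RGMPC scheme}
Given a state $x$ and a reference $v$, uMPC minimizes
\[
\sum_{j=0}^{\NM-1}\Big(\|\xi_j-x_{ss}(v)\|_Q^2+\|\mu_j-u_{ss}(v)\|_R^2\Big)+\|\xi_{\NM}-x_{ss}(v)\|_P^2
\]
subject to $\xi_0=x$, $\xi_{j+1}=A\xi_j+B\mu_j$ and $\mu_j\in\mathcal U$. The \emph{extended sequence} continues the minimizer with $\mu_j=\Pi_{\mathcal U}[u_{ss}(v)+K(\xi_j-x_{ss}(v))]$ for $j\ge\NM$. For a governor horizon $\NR>\NM$, it passes the \emph{test} if
\begin{equation}\label{eq:test}
(\xi_j,\mu_j)\in\mathcal Z\quad(0\le j\le\NR-2),\qquad \xi_{\NR-1}\in\mathcal O_\infty(v).
\end{equation}
Here $\mathcal O_\infty(v)$ is the set of states from which the unsaturated LQR loop satisfies the constraints forever. It is the largest terminal set allowed in \cite{source}.

A \emph{maneuver} is a pair $(v_0,r)$, and the system starts at rest at $x_1=x_{ss}(v_0)$. At time $k\ge1$ a rule proposes an increment $\kappa_k\ge0$ such that $v=v_{k-1}+\kappa_k(r-v_0)$ lies on the segment $[v_0,r]$. If the extended sequence for $(x_k,v)$ passes the test, then $v_k=v$ and the first input of that sequence is applied. Otherwise $v_k=v_{k-1}$, $\kappa_k$ is reset to zero, and the system continues along the last accepted sequence, or stays at rest if there is none. This is Algorithm 1 of \cite{source} with an arbitrary increment rule.

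\subsection{Performance of an increment rule}
The \emph{margin} of a maneuver is the largest $\eps$ such that $\mathcal Z$ contains the ball of radius $\eps$ around $z_{ss}(v)$ for all $v\in[v_0,r]$. We assume $\eps>0$. The settling time is the first $k$ with $v_k=r$. Let $T^*$ be its minimum over all increment sequences, and let $\kappa^*$ be the supremum of the increments that are accepted at $k=1$. The following upper bound is a standard argument.

\begin{lem}\label{lem:base}
For every design there is $\underline c>0$ such that, for all horizons and all maneuvers of margin $\eps$, every sequence of increments $\kappa_k\le\underline c\eps$ is accepted. Hence $\kappa^*\ge\underline c\eps$, and a constant increment, truncated at $r$, settles in at most $\lceil1/(\underline c\eps)\rceil$ steps.
\end{lem}
\begin{proof}
Let $A_K=A+BK$, and suppose that the inputs applied before time $k$ were LQR inputs. The state error of the LQR prediction at step $j$ is
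\[
-\sum_{i=0}^{k-1}\kappa_{k-i}A_K^{i+j}\big(x_{ss}(r)-x_{ss}(v_0)\big).
\]
Its norm is at most $\underline c\eps\operatorname{diam}(\mathcal Z)\sum_{i\ge0}\|A_K^i\|$. For small $\underline c$ the predicted state and input therefore stay within $\eps$ of $z_{ss}(v)$. Since $P$ solves the DARE, this prediction is the extended sequence, and it passes the test. The claim follows by induction on $k$.
\end{proof}

\section{Hardness of increment selection}\label{sec:main}

We reduce from the NP-complete problem \textsc{Partition} \cite{gj}: given positive integers $\nu_1,\dots,\nu_n$, decide whether $\sum_i\sigma_i\nu_i=0$ for some signs $\sigma_i=\pm1$. The integers will be stored in the distances from a few steady-state inputs to their limits. The increment will supply the signs.

\subsection{A fixed program}
Consider ten registers $\zeta=(o,p_1,\dots,p_5,c_1,c_2,s_1,s_2)$. One \emph{round} computes, for $i=1,\dots,5$ and $h=1,2$,
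\begin{equation}\label{eq:round}
\begin{aligned}
\beta_i&=(3p_i-o)_+-(3p_i-2o)_+, &\tilde p_i&=3p_i-2\beta_i,\\
d_h&=\big(\tfrac12(c_h+\beta_h)+\beta_3-o\big)_+, &\tilde c_h&=\tfrac12(c_h+\beta_h)-d_h,\\
f_h&=|s_h-d_h|, &\tilde s_h&=\min\{o,\,f_h+(f_h+\beta_4-o)_+\},\\
\alpha&=\textstyle\sum_h(\tilde s_h+\beta_5-o)_+, &\tilde o&=o.
\end{aligned}
\end{equation}
The new registers are $(\tilde\zeta-\beta_5\mathbf 1)_+$. We call $\alpha$ the \emph{alarm}.

\begin{lem}\label{lem:prog}
From an instance of \textsc{Partition} one can compute, in polynomial time, rationals $p_1,\dots,p_5\in[0,1]$ and a polynomially bounded integer $L$ with the following properties. For $\kappa\in[1/4,1]$, start from
\begin{equation}\label{eq:init}
\zeta=(1,p_1,\dots,p_5,0,0,8\kappa-4,8\kappa-4).
\end{equation}
Then $o=1$ and $\zeta\in[-4,4]^{10}$ at the start of rounds $1,\dots,L$, the alarm is zero before round $L$, and $\zeta=0$ after round $L$. If there is no partition, then $\alpha\ge1$ in round $L$ for every such $\kappa$. If there is a partition, then for some $\kappa\in[1/2,5/8]$ the alarm in round $L$ is zero for both $\kappa$ and $1-\kappa$.
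\end{lem}
\begin{proof}
Let $p_i=2\sum_{t=1}^L\beta_{i,t}3^{-t}$ for bits $\beta_{i,t}$ chosen below. While $o=1$, the first line of (\ref{eq:round}) reads the next bit and shifts the string. Also, $(z+\beta-1)_+=\beta z$ for a bit $\beta$ and $z\in[0,1]$. Thus $\beta_3=1$ moves the contents of the shift register $c_h$ into $d_h$ and clears $c_h$, while $\beta_3=0$ gives $d_h=0$. Moreover $\tilde s_h=\min\{1,2^{\beta_4}f_h\}$ for every $f_h\ge0$. All entries of $\tilde\zeta$ lie in $[0,1]$, so $\beta_5=1$ gives $\alpha=\tilde s_1+\tilde s_2$ and clears all registers. If $\beta_5=0$, then $\alpha=0$.

Let $\ell\ge2$ be the least integer such that $\delta=2^{-\ell}$ satisfies $\delta\sum_i\nu_i\le2^{-n-1}$, and put
\[
\theta_{1,i}=2^{-i},\qquad\theta_{2,i}=2^{-i}+\delta\nu_i,\qquad i=1,\dots,n.
\]
These numbers are multiples of $\delta$ in $(0,1)$. Use $L=(n+1)\ell$ rounds, in blocks of length $\ell$. In block $i\le n$, string $h\in\{1,2\}$ lists the $\ell$ binary digits of $\theta_{h,i}$, least significant first, and $\beta_3=1$ in the last round of the block. In the final block $\beta_4=1$ throughout, and $\beta_5=1$ in round $L$. All other bits are zero.

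The first round sets $s_1=s_2=w:=\min\{1,|8\kappa-4|\}$. The last round of block $i\le n$ performs the fold $s_h\leftarrow|s_h-\theta_{h,i}|$. If $\omega_h$ denotes $s_h$ after the $n$ folds, the final alarm is $\sum_h\min\{1,\omega_h/\delta\}$.

Suppose there is no partition. Undoing the folds gives $w=\sum_i\sigma_{h,i}\theta_{h,i}\pm\omega_h$ for some sign vectors $\sigma_1,\sigma_2$. If these vectors differ, then $\omega_1+\omega_2\ge2^{1-n}-\delta\sum_i\nu_i\ge\delta$. If they agree, then $\omega_1+\omega_2\ge\delta|\sum_i\sigma_{1,i}\nu_i|\ge\delta$. In both cases $\alpha\ge1$.

Suppose now that $\sum_i\sigma_i\nu_i=0$ with $\sigma_1=1$. Take $w=\sum_i\sigma_i\theta_{1,i}=\sum_i\sigma_i\theta_{2,i}\in(0,1)$, which results from both $\kappa=\frac12\pm\frac w8$. Since $\theta_{h,i}>\sum_{k>i}\theta_{h,k}$, induction shows that $s_h=\sigma_i\sum_{k\ge i}\sigma_k\theta_{h,k}$ just before fold $i$. Hence $\omega_1=\omega_2=0$.
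\end{proof}

\subsection{Plant and channels}
All our designs use the plant
\begin{equation}\label{eq:plant}
x=(a,b)\in\mathbb R^{2m},\qquad a_{k+1}=u_k,\qquad b_{k+1}=a_k,\qquad Cx=a.
\end{equation}
It is controllable, $A^2=0$, and $z_{ss}(v)=(v,v,v)$. We call the $m$ coordinates \emph{channels}. One channel, $q$, is the \emph{command}, and some channels are \emph{guards}. The constraints are the boxes
\[
\mathcal U=[-M,M]^m,\qquad\mathcal X=\{(a,b)\in\mathcal U\times\mathcal U\mid a[g]\le1\text{ for every guard }g\}.
\]
Every maneuver will have $v_0[q]=1$ and $r=v_0-e_q$.

For a tested reference $v$, put $y_0=a_k-v$ and $y_j=\mu_{j-1}-v$ for $j\ge1$. Then $y_j\in\mathcal Y:=\mathcal U-v$ and $\xi_j=x_{ss}(v)+(y_j,y_{j-1})$. An increment $\kappa$ gives
\[
y_0=(a_k-v_{k-1})+\kappa e_q,
\]
so it acts as a pulse on the command channel. The test reduces to the terminal condition and the inequalities $y_j[g]\le1-v[g]$ for $j\le\NR-2$.

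We next write the program as an iteration $y\mapsto\Pi_0(G_0y)$, where $\Pi_0$ clips some coordinates. The identities $s=s_+-(-s)_+$, $|s|=s_++(-s)_+$ and $\min\{o,s\}=o-(o-s)_+$ express a round as $D\ge2$ layers $z\mapsto(W_iz)_+$ with fixed rational matrices $W_i$. We arrange that the first entry of each layer before the last carries $o$, that $\alpha$ is an entry of layer $D-1$, and that layer $D$ holds the new registers. For an integer $\tau\ge0$, the channels, their rows in $G_0$ and their limits in $\Pi_0$ are as follows.
\begin{itemize}
\item The command $q$ has a zero row. It is followed by a chain of $\tau$ \emph{delay} channels, each copying its predecessor.
\item Seven \emph{load} channels $t,o,\lambda_1,\dots,\lambda_5$ each receive $8$ times the last channel of this chain ($q$ itself if $\tau=0$). Channel $o$ has upper limit $1$, and $\lambda_i$ has upper limit $1+p_i$.
\item Each entry of each layer is a \emph{neuron}, made of two channels as described below. For $i\ge2$, the arguments of layer $i$ are $W_i$ times the values of layer $i-1$. The arguments of layer $1$ are $W_1$ times the sum of the values of layer $D$ and the vector
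\[
(o,\lambda_1-o,\dots,\lambda_5-o,0,0,t-4o,t-4o)
\]
formed from the load channels.
\item Guard $g_1$ receives $3o-t$ from the load channels. Guard $g_2$ receives the value of the alarm neuron.
\end{itemize}
We use two types of neuron. Let $s$ be its argument, and let $o'$ be the first entry of the vector to which $W_i$ is applied.
\begin{itemize}
\item \emph{Type I.} The two channels receive $s+o'$ and $-(s+o')$, and the second has lower limit $-1$. The value is the sum of the two channels, namely $(s+o'-1)_+$.
\item \emph{Type II.} The two channels receive $s$ and $-s$, and both have lower limit $0$. The value is the first channel, namely $s_+$.
\end{itemize}
There are no other limits in $\Pi_0$. The matrix $G_0$ does not depend on the instance, and the two rows of every neuron are opposite. Define the pulse response by $\phi_0(\kappa)=\kappa e_q$ and $\phi_{j+1}(\kappa)=\Pi_0(G_0\phi_j(\kappa))$. Let $j_f=\tau+2+DL$.

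\begin{lem}\label{lem:pulse}
For either type of neuron the following hold.
\begin{enumerate}
\item[(a)] $\phi_{\tau+2}(\kappa)[g_1]\ge\kappa$ for $\kappa\in[0,1/3]$.
\item[(b)] For $\kappa\in[1/4,1]$, $\phi_j(\kappa)=0$ for $j\ge j_f$. All coordinates are bounded in magnitude by an integer $M_0\ge8$ that does not depend on the instance.
\item[(c)] If there is no partition, then $\phi_{j_f-1}(\kappa)[g_2]\ge1$ for all $\kappa\in[1/4,1]$.
\item[(d)] If there is a partition, then for some $\kappa\in[1/2,5/8]$ both guards are nonpositive along $\phi(\kappa)$ and $\phi(1-\kappa)$.
\item[(e)] Two pulses launched at consecutive times never feed the same channel at the same time, so their responses add.
\end{enumerate}
\end{lem}
\begin{proof}
The pulse reaches the load channels at step $\tau+1$. At the next step $g_1$ equals $3\min\{8\kappa,1\}-8\kappa$, and it is zero at all other steps. This expression is at least $\kappa$ on $[0,1/3]$ and nonpositive for $\kappa\ge3/8$.

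If $\kappa\ge1/4$, the load channels deliver (\ref{eq:init}). The pulse then advances one layer per step around the cycle of $D$ layers. In the occupied layer $o'=1$, so both types of neuron have value $s_+$. All other layers receive zero and return zero. Thus (a)--(d) follow from Lemma \ref{lem:prog}.

Two consecutive pulses remain one stage apart. The only stage with two sources is layer $1$, and the pulses cannot occupy the load channels and layer $D$ simultaneously because $D\ge2$. This proves (e).
\end{proof}

\subsection{Fixed MPC horizon and fixed margin}

\begin{lem}\label{lem:inv}
For every rational nilpotent $G$ there are rational $Q,R\succ0$ for (\ref{eq:plant}) such that $P$ is rational, $K(a,b)=Ga$, and the uMPC cost equals $\sum_{j=1}^{\NM}\|y_j-Gy_{j-1}\|^2$ up to a constant. Consequently, if the iteration $y_j=\Pi_{\mathcal Y}(Gy_{j-1})$ clips nothing for $j\le\NM$, it is the extended sequence.
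\end{lem}
\begin{proof}
Let $S_0=\sum_{i\ge0}(G^i)^\top G^i$, so that $S_0-G^\top S_0G=I$. Let $R_0$ be a positive rational multiple of $I$ with $G^\top R_0G\prec I$. The form $b^\top S_0b-a^\top(S_0+R_0)a$ is positive definite on the subspace $a=Gb$. By Finsler's lemma, for a small rational $\gamma>0$ and $S=\gamma S_0$, $R=\gamma R_0$, the form
\[
x^\top Qx:=\|a-Gb\|^2+b^\top Sb-a^\top(S+R)a
\]
is positive definite. With $V(x)=x^\top Qx+a^\top Sa$, substitution gives
\[
x^\top Qx+u^\top Ru+V(Ax+Bu)-V(x)=\|u-Ga\|^2.
\]
Minimizing over $u$ shows that $V$ solves the DARE and gives the gain. Summing along a trajectory gives the cost.
\end{proof}

\begin{thm}\label{thm:short}
For every $\NM\ge1$ there are a design with rational data, nilpotent $A$ and box constraints, and a number $\eps_0>0$, with the following property. For each fixed rational $\eps\in(0,\eps_0]$ it is NP-hard, given $\NR$ and a maneuver of margin $\eps$, to distinguish between the cases
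\[
\text{(Y)}\quad\kappa^*\ge\tfrac12\ \text{ and }\ T^*\le2,\qquad\qquad\text{(N)}\quad\kappa^*\le\eps\ \text{ and }\ T^*\ge1/\eps.
\]
\end{thm}
\begin{proof}
Use neurons of type I, $\tau=\NM+1$, $G=G_0$ and $M=M_0+2$. Neurons are read only through the sums of their two channels, and these sums vanish on the range of $G$. With the neuron columns deleted, the graph of $G$ is acyclic. Hence $G$ is nilpotent, and $G^{\tau+3}e_q=0$. Take the weights from Lemma \ref{lem:inv}, and choose $\eps_0<1/4$ with $\eps_0\sum_i\|G^ie_q\|\le1/2$.

Given an instance, take any $\NR\ge j_f+2$ of polynomial size and set
\[
v_0[q]=1,\qquad v_0[o]=M-1,\qquad v_0[\lambda_i]=M-1-p_i,\qquad v_0[g_1]=v_0[g_2]=1-\eps.
\]
Set $v_0=-M+1$ on the second channel of each neuron and $v_0=0$ on the remaining channels. The margin is $\eps$, and the guard conditions read $y_j[g]\le\eps$. The box $\mathcal Y$ has the limits of $\Pi_0$, and all its other limits exceed $M_0$ in magnitude.

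Suppose there is a partition, and take $\kappa$ from Lemma \ref{lem:pulse}(d). Propose $\kappa$ and then $1-\kappa$. During both MPC horizons the pulses are in the delay chain, where nothing is clipped. By Lemmas \ref{lem:inv} and \ref{lem:pulse}(e), the two extended sequences are $\phi_j(\kappa)$ and $\phi_{j+1}(\kappa)+\phi_j(1-\kappa)$. Their guards are nonpositive and they vanish for $j\ge j_f$. Both are accepted, so (Y) holds.

Suppose there is no partition. We show by induction on $k$ that every accepted increment is at most $\eps$ and that
\[
a_k-v_{k-1}=\sum_{i=1}^{k-1}\kappa_{k-i}G^ie_q.
\]
Let $\kappa\in[0,1]$ be proposed at time $k$. The earlier pulses are strictly ahead of the new one. By the choice of $\eps_0$ they are never clipped, so they produce zero neuron values and die in layer $1$. By Lemma \ref{lem:inv},
\begin{equation}\label{eq:sum}
y_j=\phi_j(\kappa)+\sum_{i=1}^{k-1}\kappa_{k-i}G^{i+j}e_q
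\end{equation}
for as long as $\phi_j(\kappa)$ stays within the other limits of $\mathcal Y$. The sum vanishes for $j\ge\tau+2$. If $\kappa\ge1/4$, then (\ref{eq:sum}) holds for all $j$, and $y_{j_f-1}[g_2]\ge1$, so $\kappa$ is rejected. If $\eps<\kappa<1/4$, the delay, load and $g_1$ channels obey (\ref{eq:sum}), so $y_{\tau+2}[g_1]\ge\kappa>\eps$ and $\kappa$ is again rejected.

An accepted increment is therefore at most $\eps$, and its sequence is the unclipped one, $y_j=G^jy_0$. This sequence is also followed during later rejections, which completes the induction. Since the accepted increments must sum to one, (N) holds.
\end{proof}

A rule is \emph{polynomial-time} if it is deterministic and computes each rational increment in time polynomial in the size of $\NR$, the maneuver and the past data. It may run any tests it likes within that time.

\begin{cor}\label{cor:rule}
Fix a design and a margin $\eps$ as in Theorem \ref{thm:short}. Unless P$=$NP, for every polynomial-time rule there are a horizon $\NR$ and a maneuver of margin $\eps$ with $T^*\le2$ on which the rule needs at least $1/\eps$ steps.
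\end{cor}
\begin{proof}
Otherwise, simulate the rule on the maneuver constructed above for the constant number of steps $k<1/\eps$. It reaches $r$ exactly when there is a partition. Each step takes polynomial time, since the quadratic program is rational and of fixed dimension, and the nilpotent LQR loop makes the terminal condition a finite check.
\end{proof}

Together with Lemma \ref{lem:base}, this shows that on these designs the best worst-case ratio of settling time to $T^*$ among polynomial-time rules is $\Theta(1/\eps)$, unless P$=$NP.

\subsection{Long MPC horizons}\label{sec:long}
The proof above keeps the computation outside the MPC horizon. Inside the horizon, the optimizer anticipates future costs and would in general distort it. We now choose weights for which this effect cancels.

Let $m\ge2$ and $\|G\|\le1/10$. Suppose some channels are grouped into disjoint pairs whose rows in $G$ are opposite. Let $\Lambda$ be diagonal, with entry $1/2$ on paired channels and $1$ on the others. Take the positive definite weights
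\begin{equation}\label{eq:weights}
Q=\begin{bmatrix}\frac13I&-G\\-G^\top&\frac13I+G^\top\Lambda G\end{bmatrix},\qquad R=\tfrac13I.
\end{equation}

\begin{lem}\label{lem:long}
(a) For every $\NM\ge1$ and $v\in\mathcal U$, the Hessian of the uMPC cost with respect to the inputs has condition number below $2$. The extended sequence satisfies $\|y_j\|\le2^{-j}\|y_0\|$, and the unsaturated LQR satisfies $\|y_{j+1}\|\le0.15\|y_j\|$.

(b) Suppose that $\mathcal Y$ has lower limit $-\eps$ on every paired channel. Let $\bar\Pi$ be the projection onto the box obtained by raising these limits to $0$, and define $\bar y_0=y_0$, $\bar y_j=\bar\Pi(G\bar y_{j-1})$. Assume that $\|y_0\|\le2$, that $10^{-\NM}\le\eps$, and that for $j\ge2$ this iteration clips only at the raised limits. Then
\[
\|y_j-\bar y_j\|\le1.8\,m\eps\qquad\text{for all }j.
\]
\end{lem}
\begin{proof}
Write $N=\NM$. Since $A(a,b)=(0,a)$, the DARE gives $P=Q+\operatorname{diag}(S,0)$ with $S\succeq0$. For $H=R+B^\top PB=\frac23I+S$ it also gives
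\[
H=I+G^\top\Lambda G-G^\top H^{-1}G,\qquad K(a,b)=H^{-1}Ga.
\]
Thus $\|H^{-1}\|\le1.5$, $\|H^{-1}G\|\le0.15$ and $\|I-H\|\le0.015$. Up to a constant, the cost is
\[
\sum_{j=1}^{N-1}y_j^\top(I+G^\top\Lambda G)y_j+y_N^\top Hy_N-2\sum_{j=1}^Ny_j^\top Gy_{j-1}.
\]
Half its Hessian is within $0.215$ of the identity in norm, which gives the condition number. The optimality conditions and the saturated LQR law read $y_j=\Pi_{\mathcal Y}(F_j(y))$, where
\[
F_j(y)=\begin{cases}
Gy_{j-1}-G^\top\Lambda Gy_j+G^\top y_{j+1},&1\le j<N,\\
Gy_{j-1}+(I-H)y_N,&j=N,\\
H^{-1}Gy_{j-1},&j>N.
\end{cases}
\]
In each case the coefficients of $y_{j-1},y_j,y_{j+1}$ have norms at most $0.15$, $0.015$ and $0.1$.

The number $E=\sup_{j\ge1}2^j\|y_j\|$ is finite because the LQR part contracts by the factor $0.15$. Since $0\in\mathcal Y$, we get $E\le0.3\max\{\|y_0\|,E\}+0.065E$. Hence $E\le\|y_0\|$, which proves (a).

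For (b), a pair with rows $\pm w^\top$ satisfies, for every $y$,
\[
w(w^\top y)_+-w(-w^\top y)_+=ww^\top y.
\]
The right side is the contribution of this pair to $G^\top\Lambda Gy$. An unclipped single channel with row $w^\top$ also contributes $ww^\top y$ to both $G^\top\bar\Pi(Gy)$ and $G^\top\Lambda Gy$. Therefore
\[
G^\top\bar y_{j+1}=G^\top\Lambda G\bar y_j\qquad(j\ge1),
\]
and so $F_j(\bar y)=G\bar y_{j-1}$ for $1\le j<N$. For $j\ge N$, the bound $\|\bar y_i\|\le2\cdot10^{-i}$ gives $\|F_j(\bar y)-G\bar y_{j-1}\|\le10^{-N}\le\eps$. The projections $\Pi_{\mathcal Y}$ and $\bar\Pi$ differ by at most $\sqrt m\,\eps$ at every point. Thus the finite number $\Delta=\sup_j\|y_j-\bar y_j\|$ satisfies $\Delta\le0.265\Delta+(1+\sqrt m)\eps$. For $m\ge2$ this gives $\Delta\le1.8\,m\eps$.
\end{proof}

\begin{thm}\label{thm:long}
There are a design with rational $A,B,C,Q,R$, nilpotent $A$ and box constraints, and a constant $\bar c$, with the following properties. For every $\NM$, the uMPC Hessian has condition number below $2$, and the uMPC loop is globally exponentially stable for every $v\in\mathcal U$. Given a maneuver, whose margin $\eps<1/(2\bar c)$ is part of the input, it is NP-hard to distinguish between the cases
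\[
\text{(Y)}\quad\kappa^*\ge\tfrac12\ \text{ and }\ T^*\le2,\qquad\qquad\text{(N)}\quad\kappa^*\le\bar c\eps\ \text{ and }\ T^*\ge1/(\bar c\eps).
\]
Each maneuver in the reduction falls in the same case for all horizons $\NR>\NM\ge1+\log_2(1/\eps)$.
\end{thm}
\begin{proof}
Use neurons of type II, $\tau=0$ and $M=3$. Let $\rho=1/\lceil10\|G_0\|\rceil$ and $G=\rho G_0$, and use the weights (\ref{eq:weights}) with the neurons as pairs. Lemma \ref{lem:long}(a) gives the condition number. It also gives stability, because each uMPC step at least halves $\|a-v\|$.

Put $\bar c=8m/\rho^2$. Given an instance, let $\eps=\rho^{j_f}/(3\bar c)$, which has polynomial length, and set
\[
v_0[q]=1,\quad v_0[o]=3-\rho,\quad v_0[\lambda_i]=3-\rho(1+p_i),\quad v_0[g_1]=v_0[g_2]=1-4m\eps.
\]
Set $v_0=-3+\eps$ on all neuron channels and $v_0[t]=0$. The margin is $\eps$, and the guard conditions read $y_j[g]\le4m\eps$. Note that $\NR-2\ge\log_2(1/\eps)\ge j_f$.

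Lemma \ref{lem:long}(b) applies whenever $\|y_0\|\le2$. Indeed, $\bar y_j[q]=0$ for $j\ge1$, so the load channels receive zero from step $2$ onward. The arguments of $\bar\Pi$ have norm at most $0.2$, while all limits other than the upper load limits and the raised limits have magnitude at least $1$. The load limits are $\rho$ times those of $\Pi_0$, and the later steps are positively homogeneous. Hence $y_0=\kappa e_q$ gives $\bar y_j=\rho^j\phi_j(\kappa)$. We will also use that the iteration defining $\bar y$ is nonexpansive in $y_0$.

Suppose there is a partition, and take $\kappa$ from Lemma \ref{lem:pulse}(d). The first extended sequence is within $2m\eps$ of $\rho^j\phi_j(\kappa)$. After one step, propose $1-\kappa$. The new $y_0$ is within $2m\eps$ of $\rho\phi_1(\kappa)+(1-\kappa)e_q$. By Lemma \ref{lem:pulse}(e), the second sequence is therefore within $4m\eps$ of $\rho^{j+1}\phi_{j+1}(\kappa)+\rho^j\phi_j(1-\kappa)$. Both sequences meet the guard conditions. In both cases $\|y_0\|\le1$, so $\|y_j\|\le\eps$ for $j\ge\NR-2$. Since the LQR contracts, the terminal condition holds as well. This proves (Y).

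Suppose there is no partition. We show by induction that every accepted increment is at most $\bar c\eps$ and that $\tilde a=a_k-v_{k-1}$ satisfies
\begin{equation}\label{eq:inv}
\|\tilde a\|\le\bar c\eps,\qquad|\tilde a[q]|\le2m\eps.
\end{equation}
Initially $\tilde a=0$. Let $\kappa$ be proposed, so that $y_0=\tilde a+\kappa e_q$ and $\|y_0\|\le2$. If $\kappa\ge1/4$, Lemma \ref{lem:pulse}(c) gives
\[
y_{j_f-1}[g_2]\ge\rho^{j_f}-(\bar c+2m)\eps=(2\bar c-2m)\eps>4m\eps,
\]
and $\kappa$ is rejected.

If $\kappa<1/4$, put $\kappa'=y_0[q]$. Then $|\kappa'-\kappa|\le2m\eps\le1/12$, so $\kappa'\le1/3$. When $\kappa'\ge0$, we have, regardless of the other coordinates of $y_0$,
\[
\bar y_2[g_1]=\rho^2\big(3\min\{8\kappa',1\}-8\kappa'\big)\ge\rho^2\kappa'.
\]
Acceptance therefore forces $\kappa'\le6m\eps/\rho^2$, which also holds when $\kappa'<0$. Hence $\kappa\le\bar c\eps$.

After an acceptance, $\|y_0\|\le2\bar c\eps$. Until the next acceptance, $\tilde a$ runs through the vectors $y_j$ with $j\ge1$. These satisfy the first bound in (\ref{eq:inv}) by Lemma \ref{lem:long}(a), and the second by Lemma \ref{lem:long}(b) and $\bar y_j[q]=0$. This completes the induction and proves (N).
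\end{proof}

\begin{rmk}
Theorem \ref{thm:long} also holds for the more expensive governor that applies uMPC at every time and tests the true uMPC closed-loop trajectory over an infinite horizon. Apply Lemma \ref{lem:long} to the first move at each step. The trajectory satisfies $\|y_j\|\le2^{-j}\|y_0\|$, and its distance $\Delta_j$ from $\bar y_j$ satisfies $\Delta_{j+1}\le0.1\Delta_j+1.8m\eps$. Hence $\Delta_j\le2m\eps$. These are the only estimates on the predictions that the proof uses.
\end{rmk}

\begin{rmk}
The hard maneuvers are easy as control problems. The constant input $u=r$ reaches $x_{ss}(r)$ in two steps without violating a constraint, and state constrained MPC for them is a feasible convex quadratic program. The difficulty comes from having to act through a scalar increment on a controller that ignores the state constraints.
\end{rmk}

\begin{rmk}
These are worst-case results for specially built designs. The instance is stored in the digits of $v_0$, so the reductions need high-precision references. In Theorem \ref{thm:long} the margin is exponentially small in the instance size. In Theorem \ref{thm:short} it is constant, and in case (N) every increment $\kappa\ge1/4$ violates a constraint by more than $3/4$. The theorems do not cover governors that leave the segment $[v_0,r]$.
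\end{rmk}

\section{Illustrative example}\label{sec:example}
Five channels suffice to make the set of admissible increments highly disconnected. Order them as $(q,o,s^+,s^-,g)$, with pair $(s^+,s^-)$ and guard $g$. Let $M=3$, $\rho=1/100$, and use the weights (\ref{eq:weights}) with
\[
G=\rho\begin{bmatrix}0&0&0&0&0\\4&1&0&0&0\\1&-2&3&3&0\\-1&2&-3&-3&0\\0&-1&1&1&0\end{bmatrix}.
\]
The Frobenius norm gives $\|G\|<1/10$. For $n\ge1$, take $\eps=\rho^{n+4}$, horizons $\NR>\NM\ge1+\log_2(1/\eps)$, and
\[
v_0=(1,\;3-\rho,\;-3+\eps,\;-3+\eps,\;1-10\eps).
\]

Let $f(z)=|3z-2|$ and $y_0=\kappa e_q$ with $\kappa\in[1/4,1]$. For $j\ge1$, induction gives $\bar y_j[o]=\rho^j$ and $\bar y_j[s^+]+\bar y_j[s^-]=\rho^jf^{j-1}(\kappa)$. Hence $\bar y_1[g]=0$ and
\[
\bar y_{j+2}[g]=\rho^{j+2}\big(f^j(\kappa)-1\big),\qquad j\ge0.
\]
Lemma \ref{lem:long} applies and bounds the difference from the true prediction by $10\eps$. The terminal condition holds as in Theorem \ref{thm:long}.

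The points whose orbits under $f$ stay in $[0,1]$ form the middle-third Cantor set built on $[1/3,1]$. For each of them $y_j[g]\le10\eps$ at all steps, so each is an accepted increment. The midpoint of a gap of generation $i\le n$ has $f^{i+1}(\kappa)=2$. It gives $y_{i+3}[g]\ge\rho^{i+3}-10\eps\ge90\eps$ and is rejected. The set of increments accepted from rest therefore has at least $2^n\ge\eps^{-0.15}/16$ connected components, although the constraints are boxes and the uMPC loop is globally exponentially stable.

\section{Conclusion}
For the RGMPC scheme started at rest, constant increments of the order of the margin $\eps$ approximate the largest increment and the minimum settling time within a factor $O(1/\eps)$. Improving this order is NP-hard on fixed stable plants with box constraints, both for a fixed MPC horizon with a growing governor horizon and for long MPC horizons with a small margin. Unless P$=$NP, a better general guarantee for an efficient increment rule must therefore restrict the design or the maneuvers. Identifying useful classes of designs for which the line search is tractable remains open.

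\end{document}
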